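\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\rr}{\mathbf r}
\newcommand{\xx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\ee}{\mathbf e}
\newcommand{\nn}{\mathbf n}
\newcommand{\LL}{\mathbf L}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\title{\LARGE\bf Motion camouflage after the first pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behavior of the three-dimensional motion camouflage
feedback law of Reddy, Justh and Krishnaprasad, for point particles with
constant speeds and a slower evader. If the evader flies straight and the pair
does not start in a state of motion camouflage, then for every gain the range
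stays bounded away from zero and infinity for all time. At high gain the pursuer
misses by an exponentially small distance, flies back out to almost its initial
range, and repeats this forever. The proof uses a Hamiltonian form of the closed
loop and Moser's twist theorem. We deduce that a moving evader with an
arbitrarily small curvature bound can steer the closed loop between any two
non-collision relative states. In particular, it can make the faster pursuer fly
away to infinity.
\end{abstract}

\section{Introduction}

A pursuer is in motion camouflage, with respect to the point at infinity, when
the line joining it to its target keeps a fixed direction. Strategies of this
kind have been reported in insects \cite{srini} and in echolocating bats
\cite{ghose}. Justh and Krishnaprasad \cite{jk} found a planar steering law which
produces this behavior, called motion camouflage proportional guidance (MCPG).
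Reddy, Justh and Krishnaprasad \cite{rjk} extended it to three dimensions, and
proved that a large enough gain brings the pair as close as desired to motion
camouflage during the first approach.

Their analysis ends before the pursuer reaches the evader. Here we ask what
happens if the law is left switched on. Does the pursuer hit? If it misses, does
it come back, and do its later attempts improve or deteriorate?

Later work on MCPG includes finite-time results with delay \cite{delay} and with
a random evader \cite{stoch}, and sufficient conditions for capture or evasion in
finite time \cite{navasca}. Recent capture theorems \cite{wk,pjh} use other
feedback laws. The work closest to ours is that of Mischiati and Krishnaprasad
\cite{mk10,mk11,mk12}, who treat two particles pursuing each other with matched
gains, and the limiting case of a fixed beacon. In those problems the relative
speed is constant, and the range obeys an autonomous conservative equation whose
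first integral makes it periodic. A moving evader breaks the rotational symmetry
behind this reduction, and that integral is no longer conserved. We know of no
earlier result that confines the range for all time in this case.

We prove two results, for constant speeds with any ratio $0<\nu<1$ and for any
gain $\mu>0$. The first (Proposition 1) concerns a straight-line evader, and
initial states which are not already in motion camouflage. The pursuer then
neither captures nor loses the evader, and all local maxima of the range lie
within $C(\nu)/\mu$ of each other. We also find the closest approach over all
time, up to a constant factor, as $\mu\to\infty$. The second result
(Proposition 2) is that this confinement leaves the pursuer open to
manipulation. It makes the uncontrolled motion recurrent, and so an evader which
can turn at all can reach every non-collision relative state. Among these are
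states in which the pursuer keeps perfect camouflage while receding forever.

The use of Moser's theorem \cite{moser} to bound all solutions of a periodically
forced oscillator goes back to \cite{morris,dz}; see \cite{ortega99} for a
problem which, like ours, is resonant at infinity. The difficulty here is that
every large oscillation passes exponentially close to the collision singularity.
Our main step is to show that the return map nevertheless extends smoothly to
infinite range. It can then be treated as Lazutkin \cite{lazutkin} treated a
billiard map near the boundary. The passage from recurrence to controllability
uses a theorem of Bonnard \cite{bonnard}.

\section{Pursuit-evasion model}

We take the model of \cite{rjk} with constant speeds, and choose the unit of time
so that the pursuer has speed $1$ and the evader has speed $\nu\in(0,1)$. Let
$\xx=\xx_p$ and $\xx_e$ be their unit tangent vectors, let $\vv=\nu\xx_e$, and
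let $\rr=\rr_p-\rr_e\ne0$ be the baseline vector. Write $\rho=|\rr|$ and
$\ee=\rr/\rho$. Under MCPG with gain $\mu>0$,
\begin{equation}\label{model}
\dot\rr=\xx-\vv,\qquad
\dot\xx=\mu\,\xx\times(\dot\rr\times\ee),\qquad
\dot\xx_e=\nu(\mathbf y_eu_e+\mathbf z_ev_e).
\end{equation}
Here $\{\xx_e,\mathbf y_e,\mathbf z_e\}$ is the natural Frenet frame of the
evader, whose controls are the natural curvatures $u_e,v_e$. Its curvature is
$\sqrt{u_e^2+v_e^2}$. We call $(\rr,\xx,\xx_e)$ the {\it state}. As in
\cite{rjk}, put
\[
\ww=\dot\rr-(\ee\cdot\dot\rr)\ee,\qquad
\Gamma=\ee\cdot\dot\rr/|\dot\rr|.
\]
Motion camouflage means $\ww=0$, that is, $\Gamma=-1$ (approach) or $\Gamma=1$
(retreat). Note that $1-\nu\le|\dot\rr|\le1+\nu$.

Replacing $(\rr,t)$ by $(\mu\rr,\mu t)$ makes the gain equal to $1$. {\it All
calculations and lemmas below are in these scaled units}; the propositions are
stated in the original units. Unless we say otherwise, constants $C$ and implied
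constants depend only on $\nu$ and on the number of derivatives taken.

\subsection{Reduction to a plane}

Let $\LL=\rr\times\dot\rr=\rr\times\ww$. Then $\dot\xx=(\LL\times\xx)/\rho$, and
since $\ee\cdot\LL=0$,
\begin{equation}\label{Ldot}
\dot\LL=\ee\times(\LL\times\xx)-\rr\times\dot\vv
=(\ee\cdot\xx)\LL-\rr\times\dot\vv .
\end{equation}
From here through Section \ref{sec:straight}, $\vv$ is constant and
$|\Gamma(0)|<1$. By (\ref{Ldot}), $\LL$ never vanishes and $\nn=\LL/|\LL|$ is
constant. Hence $\rr$ stays in the plane $\nn^\perp$, and
$\xx\cdot\nn=\vv\cdot\nn$. The projections of $\xx$ and $\vv$ on this plane have
lengths $\sigma=\sqrt{1-(\vv\cdot\nn)^2}$ and $\sigma k$, where
\begin{equation}\label{kdef}
k=\sqrt{\frac{\nu^2-(\vv\cdot\nn)^2}{1-(\vv\cdot\nn)^2}}\in[0,\nu].
\end{equation}
Identify the plane, oriented by $\nn$, with $\mathbb C$, so that these
projections are $\sigma e^{i\theta}$ and $\sigma k$. Write
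\[
\rr=\rho e^{i\phi},\qquad
\dot\rr=\sigma(e^{i\theta}-k)=|\dot\rr|e^{i\psi},\qquad
q=\psi-\phi\in(0,\pi).
\]
Then $\Gamma=\cos q$, $\dot\rho=|\dot\rr|\cos q$, and
$\dot\theta=|\LL|/\rho=\rho\dot\phi=|\dot\rr|\sin q$.

\subsection{Hamiltonian form}

We have $\sin(\theta-\psi)=-k\sin\psi$ and $\cos(\theta-\psi)>0$. Thus
$\theta=\psi-\arcsin(k\sin\psi)$, and
\begin{equation}\label{bdef}
\frac{d\theta}{d\psi}=b(\psi)=1-\frac{k\cos\psi}{\sqrt{1-k^2\sin^2\psi}}.
\end{equation}
The function $b$ is smooth and even, and
\begin{equation}\label{bprop}
1-k=b(0)\le b\le1+k<2,\qquad b(\psi)+b(\psi+\pi)=2.
\end{equation}
Since $\dot\psi=|\dot\rr|\sin q/b>0$, we may use $\psi$ as the independent
variable. With a prime for $d/d\psi$,
\begin{equation}\label{red}
\rho'=b(\psi)\cot q,\qquad q'=1-\frac{b(\psi)}{\rho}.
\end{equation}
These are Hamilton's equations $q'=\partial E/\partial\rho$,
$\rho'=-\partial E/\partial q$ for
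\begin{equation}\label{ham}
E=\rho-b(\psi)\log h,\qquad h=\rho\sin q .
\end{equation}
Along solutions,
\begin{equation}\label{hprime}
h'=\rho\cos q,\qquad h''+h=b\rho/h,\qquad E'=-b'\log h .
\end{equation}
Because $b$ is even, (\ref{red}) is invariant under the reversal
\begin{equation}\label{rev}
(\psi,\rho,q)\mapsto(-\psi,\rho,\pi-q).
\end{equation}

\head{Remark}: For $k=0$ we have $b\equiv1$, and $e^{-2E}$ is, up to a constant
factor, the first integral of \cite{mk12}. For $k>0$ the system is periodically
forced, and we do not assume that the forcing is small. $\Box$

\medskip

The critical points of $\rho$ are the points where $q=\pi/2$. We call such a
point an {\it apocenter} if $\rho>b$ and a {\it pericenter} if $\rho<b$. These
are strict local maxima and minima, respectively.

\head{Lemma 1}: Solutions of (\ref{red}) exist for all $\psi\in\mathbb R$, and
the corresponding solutions of (\ref{model}) exist for all $t\in\mathbb R$. For
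each $R_*$ there is $M=M(\nu,R_*)$ such that a solution with $E\ge M$ at some
point has an apocenter with $\rho\ge R_*$.

\head{Proof}: Since $1-\nu\le b<2<e$, the function
$E=(\rho-b\log\rho)-b\log\sin q$ is positive, its sublevel sets are compact (with
$\psi$ taken mod $2\pi$), and $|\log\rho|+|\log\sin q|\le CE$. So $|E'|\le CE$,
which gives existence for all $\psi$. As $0<\dot\psi\le C$, this covers all $t$.

Suppose $E(\psi_0)\ge M$. By taking $M$ large we make $E$ as large as we wish on
$J=[\psi_0,\psi_0+4\pi]$. At a point of $J$ with $q=\pi/2$, either
$\rho\ge\max(R_*,4)$ and $q'>0$, or $\rho\le(1-\nu)/2$ and $q'<0$. The two kinds
of points must alternate. It therefore suffices to find a point with $q=\pi/2$ in
each open half of $J$.

If one half has no such point, then on it $\rho$ is monotone and $q$ stays in an
interval of length $\pi/2$. The subinterval where $\rho\ge4$ has $q'\ge1/2$, so
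its length is at most $\pi$. The subinterval where $\rho\le(1-\nu)/2$ has
$q'\le-1$, so its length is at most $\pi/2$. On the remaining subinterval $\sin q$
is small, because $E$ is large, so $|\rho'|\ge4$ and the length is at most $1$.
The total is less than $2\pi$, a contradiction. $\Box$

\section{Pursuit of a straight-line evader}\label{sec:straight}

We follow a large oscillation from one apocenter to the next, and then show that
the resulting map has closely spaced invariant curves.

\subsection{From apocenter to pericenter}

We use the following standard fact twice.

\begin{itemize}
\item[(V)] Consider a smooth equation $dX/ds=f(s,X,p)$ with parameters $p$.
Suppose that, along a solution, the partial derivatives of $f$ in $(X,p)$ of
orders $0,\dots,j$ are bounded by an integrable function $g_j(s)$. Then the
increment of $X$ over any subinterval $J$, and its derivatives up to order $j$
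with respect to $p$ and the initial value, are $O(\int_Jg_j)$. The constant
depends only on $j$, the dimensions, and an upper bound for $\int g_j$.
\end{itemize}
This follows by applying Gronwall's inequality to the variational equations, by
induction on their order.

\head{Lemma 2} (The near miss): For $R$ large, put $\eps=1/R$. The first critical
point of $\rho$ after an apocenter $(\psi,\rho)=(\psi_0,R)$ is a pericenter
$(\Psi,d)$, where
\begin{equation}\label{miss}
d=R\exp\left(-\frac{R+A}{b(\Psi)}\right).
\end{equation}
The functions $\Psi(\psi_0,\eps)-\psi_0$ and $A(\psi_0,\eps)$ are $2\pi$-periodic
in $\psi_0$ and extend to $C^\infty$ functions on $0\le\eps\le\eps_0$, with
bounds uniform in $k\in[0,\nu]$. Moreover,
\begin{align}
\Psi(\psi_0,\eps)&=\psi_0+\frac\pi2
 +\eps\int_{\psi_0}^{\psi_0+\pi/2}b\,d\psi+O(\eps^2),\label{Psi}\\
A(\psi_0,0)&=-\int_0^{\pi/2}b'(\psi_0+s)\log\cos s\,ds.\label{A0}
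\end{align}

\head{Proof}: {\it Step 1: the turn.} Define $\tau$, $z$ and $K$ by
\[
\cos q=-\tanh\tau,\qquad z=\eps\rho,\qquad K=\rho-R-b\log(\eps h).
\]
Thus $\sin q=dq/d\tau=\sech\tau$, and $(\tau,z,K)=(0,1,0)$ at the apocenter.
While $\rho>b$, the system (\ref{red}) is equivalent to
\begin{equation}\label{turn}
\frac{d\psi}{d\tau}=\frac{\sech\tau}{1-\eps b/z},\qquad
\frac{dK}{d\tau}=b'(\psi)\,(\log\cosh\tau-\log z)\,
 \frac{\sech\tau}{1-\eps b/z},
\end{equation}
where $z$ is determined by
\begin{equation}\label{zeq}
z-1-\eps b\log z=\eps(K-b\log\cosh\tau).
\end{equation}

We modify (\ref{zeq}) so that it makes sense for all $\tau\ge0$. Fix a smooth,
compactly supported function $\chi$ with $|\chi|\le1/2$ and $\chi(s)=s$ for
$|s|\le1/4$, and apply $\chi$ to the right side of (\ref{zeq}). Let
$0\le\eps\le1/16$. On $1/4\le z\le2$ the left side has $z$-derivative
$1-\eps b/z\ge1/2$, and it runs from below $-1/2$ to above $1/2$. So the modified
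equation defines a smooth function $z(\tau,\psi,K,\eps)\in[1/4,2]$.

With this $z$, the right sides of (\ref{turn}) are $O((1+\tau)e^{-\tau})$, so $K$
stays bounded. Each derivative of $z$ in $(\psi,K,\eps)$ is then bounded by a
polynomial in $\tau$, and (V) applies with $g_j=C_je^{-\tau/2}$. Hence the
solution starting at $(\psi_0,0)$ tends to a limit $(\psi_\infty,K_\infty)$ which
is smooth in $(\psi_0,\eps)$, including at $\eps=0$. The error at $\tau$ is
$O(e^{-\tau/2})$ in every $C^j$ norm.

At $\eps=0$ we have $z=1$ and $\cos(\psi-\psi_0)=\sech\tau$. Also at $\eps=0$,
\[
\frac{d}{d\tau}\frac{\partial\psi}{\partial\eps}
=b(\psi)\sech\tau=b(\psi)\frac{d\psi}{d\tau}.
\]
It follows that $\psi_\infty$ and $K_\infty$ satisfy (\ref{Psi}) and (\ref{A0}).

For $R$ large and $\tau\le\tau_1=R/16$, the right side of (\ref{zeq}) has modulus
at most $1/8+C\eps<1/4$. So the modified solution is the true one up to $\tau_1$.

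{\it Step 2: the run-in.} Let $y=-\rho\cos q$. At $\tau_1$ we have
\[
y=y_1\in[R/5,2R],\qquad e^{-R/16}\le h\le e^{-R/20}.
\]
By (\ref{hprime}), $h'=-y$ and $y'=h-b\rho/h\le h-b$. Thus $h$ and $y$ decrease
until $y$ reaches $0$. There $\rho=h<b$, so this point is a pericenter
$(\Psi,d)$. Put
\[
\lambda=\log(\eps h),\qquad W=y-R-b\lambda,\qquad S=h/\rho,\qquad T=y/\rho .
\]
Then (\ref{miss}) holds with $A$ equal to the value of $W$ at $y=0$. We have
$d\lambda/dy=T/(b-hS)$, so $\lambda=O(R)$ throughout, and
\begin{equation}\label{runin}
\frac{d\psi}{dy}=-\frac{S}{b-hS},\qquad
\frac{dW}{dy}=\frac{b(1-T)-hS+b'\lambda S}{b-hS}.
\end{equation}
This is a closed system for $(\psi,W)$, smooth up to $y=0$, since
$\lambda=(y-R-W)/b(\psi)$, $h=Re^\lambda$ and $\rho^2=h^2+y^2$.

The quantities $S$ and $T$ depend only on $\zeta=\log(y/h)$, and
\[
\frac{dS}{d\zeta}=-ST^2,\qquad \frac{dT}{d\zeta}=S^2T,\qquad
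0\le1-T\le S\le\min(1,h/y)\le\sqrt{h/y}.
\]
Therefore $S$, $1-T$ and all their $\zeta$-derivatives are $O(\sqrt{h/y})$. Now
set $y=y_1s$, with $s$ running from $1$ to $0$, and regard $(y_1,R)$ as
parameters. At fixed $s$, the derivatives of positive order of $\lambda$ and of
$\zeta=\log s+\log(y_1/R)-\lambda$ with respect to $(\psi,W,y_1,R)$ are $O(R)$
along the solution. Every term of (\ref{runin}) contains a factor $S$ or $1-T$.
So (V) applies with
\[
g_j(s)=C_jR^{j+2}e^{-R/40}s^{-1/2}.
\]

{\it Step 3: composition.} The functions $\Psi$ and $A$ do not depend on where we
pass from Step 1 to Step 2. So we may hold $\tau_1$ fixed when differentiating
them at a given $(\psi_0,\eps)$. The initial data for Step 2 are
\[
\psi(\tau_1),\qquad y_1=Rz\tanh\tau_1,\qquad W=K(\tau_1)-Rz(1-\tanh\tau_1).
\]
Their derivatives in $(\psi_0,\eps)$, and those of $R$, are bounded by powers of
$R$. Combining the two steps, we find that $\Psi-\psi_\infty$, $A-K_\infty$ and
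each of their derivatives in $(\psi_0,\eps)$ are $O(e^{-R/50})$. These
differences therefore extend smoothly to $\eps=0$, where they vanish to infinite
order. $\Box$

\subsection{The return map at infinite range}

Let $P:(\psi_0,R)\mapsto(\psi_1,R_1)$ send an apocenter to the next one, with
angles taken mod $2\pi$ where appropriate. A map of an annulus has the {\it
intersection property} if every non-contractible Jordan curve meets its image.

\head{Lemma 3}: $P$ is defined for large $R$, and $R_1=R+O(1)$,
$\psi_1=\psi_0+\pi+O(1/R)$. In the coordinates $\xi=\psi_0$ and $\eta=2\pi/R$,
the map $Q=P^2$ extends smoothly to $\eta=0$, is injective, has the intersection
property, and has the form
\begin{equation}\label{Q}
Q(\xi,\eta)=\big(\xi+\eta+O(\eta^2),\ \eta+O(\eta^3)\big).
\end{equation}

\head{Proof}: Write $R_1=R+\Delta$ and $\eps_1=1/R_1=\eps/(1+\eps\Delta)$. By
(\ref{rev}) and Lemma 2, the pericenter preceding the apocenter $(\psi_1,R_1)$
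coincides with the pericenter following $(\psi_0,R)$ exactly when
\begin{align*}
-\Psi(-\psi_1,\eps_1)&=\Psi(\psi_0,\eps),\\
\Delta-b\big(\Psi(\psi_0,\eps)\big)\log(1+\eps\Delta)
 &=A(\psi_0,\eps)-A(-\psi_1,\eps_1).
\end{align*}
The terms in $\log R$ have cancelled, so these equations are smooth at $\eps=0$.
There they have a solution with $\psi_1=\psi_0+\pi$, and their Jacobian in
$(\psi_1,\Delta)$ is triangular with unit diagonal. The implicit function theorem
gives a smooth solution for small $\eps\ge0$. By uniqueness of solutions of
(\ref{red}), it describes the next apocenter.

Using (\ref{Psi}), (\ref{A0}) and the evenness of $b$, we obtain
\begin{equation}\label{P}
\psi_1=\psi_0+\pi+\eps B(\psi_0)+O(\eps^2),\qquad R_1=R+D(\psi_0)+O(\eps),
\end{equation}
where
\[
B(\psi)=\int_0^\pi b(\psi+s)\,ds,\qquad
D(\psi)=-\int_0^\pi b'(\psi+s)\log|\cos s|\,ds .
\]
By (\ref{bprop}), $B(\psi)+B(\psi+\pi)=2\pi$ and $D(\psi)+D(\psi+\pi)=0$. Hence
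the second iterate satisfies
\begin{equation}\label{P2}
\psi_2=\psi_0+2\pi+2\pi\eps+O(\eps^2),\qquad R_2=R+O(\eps),
\end{equation}
which is (\ref{Q}). The map $Q$ is injective, being a return map for $\eta>0$ and
the identity for $\eta=0$.

On $q=\pi/2$ the Poincar\'e--Cartan form $\rho\,dq-E\,d\psi$ reduces to
$-E\,d\psi$, with $E=R-b(\psi)\log R$. So $Q$ preserves $\oint E\,d\psi$ on smooth
closed curves. For $R>2$, the pair $(\psi,E)$ is a coordinate system. If a smooth
non-contractible Jordan curve missed its image, the region between the two would
have zero area in these coordinates, which is impossible. The case of continuous
curves follows by approximation. $\Box$

\subsection{Invariant curves}

We use Moser's small twist theorem \cite{moser} in the following form (see also
\cite{ortega96}).

\head{Theorem} (Moser): There are an integer $m$ and a number $\gamma>0$,
independent of $\beta\in\mathbb R$ and $\delta\in(0,1]$, with the following
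property. Suppose that
\[
(\xi,s)\mapsto\big(\xi+\beta+\delta(s+f_1(\xi,s)),\ s+\delta f_2(\xi,s)\big)
\]
is a smooth injective map on $(\mathbb R/2\pi\mathbb Z)\times[0,1]$ with the
intersection property, and that $\|f_1\|_{C^m}+\|f_2\|_{C^m}<\gamma$. Then this
annulus contains an invariant non-contractible Jordan curve.

\head{Lemma 4}: There are $R_*$ and $C$, depending only on $\nu$, such that if a
solution has an apocenter with $\rho=R\ge R_*$, then its critical points form a
doubly infinite alternating sequence of apocenters $(\psi_n,R_n)$ and
pericenters, and $|R_n-R|\le C$ for all $n\in\mathbb Z$.

\head{Proof}: We first bring $Q$ to Lazutkin's normal form \cite{lazutkin}.
Suppose that, for some $N\ge2$, it is given by
\[
\bar\xi=\xi+\eta+f(\xi)\eta^N+O(\eta^{N+1}),\qquad
\bar\eta=\eta+g(\xi)\eta^{N+1}+O(\eta^{N+2}).
\]
By (\ref{Q}) this holds for $N=2$. In the coordinates $X=\xi+F(\xi)\eta^{N-1}$,
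$Y=\eta+G(\xi)\eta^N$,
\[
\bar X-X-Y=(f+F'-G)\eta^N+O(\eta^{N+1}),\qquad
\bar Y-Y=(g+G')\eta^{N+1}+O(\eta^{N+2}).
\]
Let $g_0$ be the mean of $g$. Choose a periodic $G$ with $G'=g_0-g$ and with the
same mean as $f$, and then a periodic $F$ with $F'=G-f$. The intersection
property, applied to the circles $Y=\text{const}$, forces $g_0=0$. So we have the
same form with $N+1$ in place of $N$. Two such steps give smooth coordinates
$(X,Y)$ near $\eta=0$ in which
\[
\bar X=X+Y+O(Y^4),\qquad \bar Y=Y+O(Y^5),\qquad Y=\eta+O(\eta^2).
\]
In particular $I=2\pi/Y$ satisfies $I=R+O(1)$.

For small $\beta>0$, put $Y=\beta+\beta^2s$ with $0\le s\le1$. In the coordinates
$(X,s)$ the map has the form in Moser's theorem, with $\delta=\beta^2$ and
$\|f_1\|_{C^m}+\|f_2\|_{C^m}=O(\beta)$. If $I_0=2\pi/\beta$, this annulus lies in
$I_0-2\pi\le I\le I_0$. So for {\it every} large $I_0$ there is an invariant
curve of $Q$ in $I_0-2\pi\le I\le I_0$.

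Since $Q$ is injective and fixes the circle $Y=0$, it maps the region between
that circle and any of these curves onto itself. A point with large $I$ lies
between two of the curves, on which $I$ differs from its value at the point by at
most $2\pi+1$. Its forward and backward iterates stay between them. This bounds
$|R_n-R|$ for even $n$, and Lemma 3 gives the bound for odd $n$. Finally,
$\psi_{n+1}-\psi_n=\pi+O(1/R)$, so these oscillations exhaust the solution.
$\Box$

\subsection{Statement of result}

\noindent{\bf Proposition 1}: Consider (\ref{model}) with any gain $\mu>0$, under
the hypotheses
\begin{itemize}
\item[(A1)] the speeds are constant, equal to $1$ for the pursuer and
$\nu\in(0,1)$ for the evader,
\item[(A2)] $u_e=v_e=0$, and
\item[(A3)] $\rr(0)\ne0$ and $|\Gamma(0)|<1$.
\end{itemize}
Then the solution exists for all $t\in\mathbb R$, and the following hold.
\begin{itemize}
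\item[(a)] $\inf_t|\rr(t)|>0$, $\ \sup_t|\rr(t)|<\infty$, and
$\sup_t|\Gamma(t)|<1$.
\item[(b)] Any two local maximum values of $|\rr(t)|$ differ by at most $C/\mu$,
where $C$ depends only on $\nu$.
\item[(c)] There are $C_1$ and $\mu_1$, depending on $\nu$ and the initial state,
such that for $\mu\ge\mu_1$ the range has infinitely many local maxima on
$t\ge0$, all within $C_1/\mu$ of $|\rr(0)|$. Moreover, with $k$ given by
(\ref{kdef}),
\begin{equation}\label{closest}
C_1^{-1}e^{-\mu|\rr(0)|/(1-k)}\le\inf_{t\ge0}|\rr(t)|
\le C_1e^{-\mu|\rr(0)|/(1-k)}.
\end{equation}
\end{itemize}

\head{Proof}: Pass to scaled units. Existence is part of Lemma 1. Take $R_*$ from
Lemma 4 and then $M$ from Lemma 1. If there is no apocenter with $\rho\ge R_*$,
then $E<M$ for all time. This gives (a), and also $\rho\le C$, hence (b).
Otherwise Lemma 4 gives (b), and shows that $E$ is bounded on the apocenters.
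These have bounded gaps in $\psi$ and $|E'|\le CE$, so $E$ is bounded and (a)
follows.

For (c), constants may depend on the initial state. The scaled initial range is
$\mu|\rr(0)|$, while $q(0)$ and $k$ do not depend on $\mu$. Follow the solution
forward if $q(0)<\pi/2$, and backward otherwise. Then $q$ moves toward $\pi/2$
and $\rho$ increases, with $q'\ge1/2$ and $|d\rho/dq|\le4|\cot q|$. So we reach
an apocenter $(\psi_0,R)$ with
\begin{equation}\label{first}
R=\mu|\rr(0)|+O(1).
\end{equation}
Lemma 4 now gives the claim about the maxima. By (\ref{miss}), the pericenters
$(\Psi_n,d_n)$ satisfy
\begin{equation}\label{dn}
\log(d_n/\mu)=-\mu|\rr(0)|/b(\Psi_n)+O(1),
\end{equation}
uniformly in $n$. Since $b\ge1-k$, the lower bound in (\ref{closest}) follows. By
(\ref{P2}), $\psi_{n+2}-\psi_n-2\pi$ lies between $\pi/R$ and $3\pi/R$ for all
$n$. So for infinitely many $n>0$, the angle $\Psi_n=\psi_n+\pi/2+O(1/R)$ is
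within $O(1/R)$ of $2\pi\mathbb Z$. For those $n$ we have
$b(\Psi_n)=1-k+O(1/R)$, and (\ref{dn}) gives the upper bound. $\Box$

\head{Remark}: The order $1/\mu$ in (b) cannot be improved. For $k>0$,
\[
b'(\psi)=k(1-k^2)\sin\psi\,(1-k^2\sin^2\psi)^{-3/2}
\]
is positive on $(0,\pi)$, so $D(0)>0$ in (\ref{P}). $\Box$

\head{Remark}: By (\ref{hprime}), the system (\ref{red}) is equivalent to
$h(h''+h)=b\sqrt{h^2+h'^2}$ with $h>0$. This is the equation of the planar dual
Minkowski problem of index $1$ \cite{hlyz}. Chen and Li \cite{chenli} proved that
it has a positive $2\pi$-periodic solution for every smooth positive
$2\pi$-periodic $b$. So for every $\nu\in(0,1)$ there is a motion in which the
pursuer, as seen from the evader, travels around a closed convex curve. $\Box$

\section{Control of the pursuer by the evader}

We now let the evader steer. Write $\dot\vv=\boldsymbol\Omega\times\vv$, with
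$\boldsymbol\Omega\in\mathbb R^3$ as the control. The curvature of the evader is
then at most $|\boldsymbol\Omega|/\nu$. Fix a nonempty connected open set $U$ of
unit vectors, and let $\mathcal M$ be the set of states with $\xx_e\in U$ and
$\LL\ne0$. This is a bundle over $S^2\times U$ whose fiber is $\mathbb R^3$ minus
a line, so it is connected. Let $f$ be the drift vector field on $\mathcal M$,
which corresponds to $\boldsymbol\Omega=0$.

We use the following result \cite{bonnard} (see also \cite[Theorem 9]{caillau}).
A point is {\it Poisson stable} if its orbit returns arbitrarily near to it at
arbitrarily large times.

\head{Theorem} (Bonnard): Consider an analytic control-affine system on a
connected manifold, with controls in a neighborhood of $0$. Suppose that the
drift is complete, that its Poisson stable points are dense, and that the Lie
algebra generated by the drift and the control fields spans every tangent space.
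Then any point can be steered to any other by a piecewise constant control.

\subsection{Recurrence and Lie brackets}

\noindent{\bf Lemma 5}: The drift $f$ is complete on $\mathcal M$, and its Poisson
stable points are dense.

\head{Proof}: By Proposition 1(a), $f$ is complete and each orbit has compact
closure in $\mathcal M$. In (\ref{model}), $\dot\rr$ does not depend on $\rr$,
and
\[
\dot\xx=-\big(\ee-(\ee\cdot\xx)\xx\big)+(\vv\times\ee)\times\xx .
\]
As vector fields on the $\xx$-sphere, the first term has divergence
$2\,\ee\cdot\xx$ and the second has divergence zero. By (\ref{Ldot}),
$2\,\ee\cdot\xx$ is also the derivative of $\log|\LL|^2$ along $f$. Hence the flow
preserves the measure
\[
|\LL|^{-2}\,d\rr\,d\xx\,d\xx_e .
\]
Take a compact exhaustion $(\mathcal K_j)$ of $\mathcal M$. The points whose
entire orbit lies in $\mathcal K_j$ form a compact invariant set of finite
measure, and these sets cover $\mathcal M$. By the Poincar\'e recurrence theorem,
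almost every point is Poisson stable. $\Box$

\head{Lemma 6}: The Lie algebra generated by $f$ and the control fields
$Y_\bc=(\bc\times\vv)\cdot\partial_\vv$, $\bc\in\mathbb R^3$, spans every tangent
space of $\mathcal M$.

\head{Proof}: Let $\mathcal D$ be the module which this Lie algebra generates over
the smooth functions. It is closed under brackets and has the same span at each
point. For vector-valued functions $\ba$ of the state, put
\[
V_\ba=(\ba\times\xx)\cdot\partial_\xx,\qquad
G_\ba=\ba\cdot\partial_\rr+V_{\ee\times\ba}.
\]
Then $f=G_{\xx-\vv}$, and
\[
[Y_\bc,f]=-G_{\bc\times\vv},\qquad
[Y_\bc,G_{\bc\times\vv}]=G_{\bc\times(\bc\times\vv)}.
\]
Summing the second identity over an orthonormal basis of vectors $\bc$ gives
$-2G_\vv$. Hence $G_\ba\in\mathcal D$ for every $\ba$. For constant $\ba$ and
$\bc$ we have $[G_\ba,G_\bc]=V_{\mathbf F(\ba,\bc)}$, where
\[
\mathbf F(\ba,\bc)=(\partial_\ba\ee)\times\bc-(\partial_\bc\ee)\times\ba
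-(\ee\times\ba)\times(\ee\times\bc),\qquad
\partial_\ba\ee=\frac{\ba-(\ba\cdot\ee)\ee}{\rho}.
\]
This is bilinear in $(\ba,\bc)$, and $\mathbf F(\ee,\bc)=(\ee\times\bc)/\rho$. So
$V_{\ee\times\bc}\in\mathcal D$. Finally,
\[
[V_{\ee\times\ba},V_{\ee\times\bc}]=-\big(\ee\cdot(\ba\times\bc)\big)V_\ee,
\]
so every $V_\ba$ lies in $\mathcal D$. The fields $G_\ba$, $V_\ba$ and $Y_\bc$
span the tangent space. $\Box$

\subsection{Keeping the pursuer in retreat}

\noindent{\bf Definition}: The evader {\it escapes} if $\rr(t)\ne0$ for all
$t\ge0$ and $\Gamma(t)\to1$ as $t\to\infty$. Since $\dot\rho=\Gamma|\dot\rr|$, the
range then grows linearly in time.

\medskip

Against a straight-line evader, the states with $\Gamma=1$ form an invariant set,
which by Proposition 1 is unstable. The evader can hold the pursuer near this set
by using the feedback
\begin{equation}\label{fb}
\dot\vv=2\left(\ww-\frac{\ww\cdot\xx_e}{\ee\cdot\xx_e}\,\ee\right).
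\end{equation}
This acceleration is orthogonal to $\xx_e$, so it is a curvature control.

\head{Lemma 7}: For each $c>0$ there is $w_0=w_0(c,\nu)>0$ with the following
property. Suppose that at time $t_0$ we have $\rho\ge1$, $\Gamma>0$,
$|\ee\cdot\xx_e|\ge2c$ and $|\ww|\le w_0$. Then under (\ref{fb}) the range
increases for all $t\ge t_0$, $\Gamma\to1$, and
\[
|\dot\vv(t)|\le2(1+1/c)\,|\ww(t_0)|\,e^{-(t-t_0)}.
\]

\head{Proof}: Under (\ref{fb}), $\rr\times\dot\vv=2\LL$. So (\ref{Ldot}) becomes
$\dot\LL=(\ee\cdot\xx-2)\LL$. As long as $\Gamma>0$ and $|\ee\cdot\xx_e|>c$, the
range increases, and therefore
\[
|\ww|=|\LL|/\rho\le|\ww(t_0)|e^{-(t-t_0)} .
\]
On the same interval,
\[
|\dot\ee|\le|\ww|,\qquad|\dot\vv|\le2(1+1/c)|\ww|,\qquad
1-\Gamma^2\le|\ww|^2/(1-\nu)^2 .
\]
For small $w_0$ these bounds give $\Gamma\ge1/2$ and $|\ee\cdot\xx_e|\ge3c/2$. So
the two conditions never fail, and the bounds hold for all $t\ge t_0$. $\Box$

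\subsection{Statement of result}

\noindent{\bf Proposition 2}: Consider (\ref{model}) under (A1).
\begin{itemize}
\item[(a)] Let $\mu>0$ and $\kappa>0$, and let $U$ be a nonempty connected open
set of unit vectors. Any state with $\rr\ne0$ and $\xx_e\in U$ can be steered to
any other such state in finite time, without collision, by piecewise continuous
evader controls which satisfy $\sqrt{u_e^2+v_e^2}\le\kappa$ and keep $\xx_e$ in
$U$.
\item[(b)] Under the same constraints, the evader can escape from every such
state.
\item[(c)] Fix an initial state satisfying (A3) and $\rr(0)\cdot\xx_e(0)\ne0$. For
all large $\mu$, the evader can escape after a single pass of the pursuer, with
both its curvature and its total turning $\int_0^\infty|\dot\xx_e|\,dt$ at most
$e^{-\mu|\rr(0)|/2}$.
\end{itemize}

\head{Proof}: Scaling only changes the value of $\kappa$. For two states in
$\mathcal M$, (a) follows from Lemmas 5 and 6 and Bonnard's theorem, with
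$|\boldsymbol\Omega|\le\nu\kappa$. At a state with $\LL=0$, choose an admissible
$\boldsymbol\Omega$ with $\rr\times(\boldsymbol\Omega\times\vv)\ne0$. By
(\ref{Ldot}), the resulting trajectory lies in $\mathcal M$ at all small nonzero
times, positive or negative. So such states can also serve as initial or final
states.

For (b), steer to a state in which $\xx=\xx_e=\ee$, and then fly straight. There
$\Gamma=1$ and $\LL=0$, and both conditions persist.

For (c), use scaled units and let the evader begin by flying straight. Constants
may depend on the initial state. Let $(\psi_0,R)$ be the apocenter in
(\ref{first}). Between time $0$ and this apocenter,
$d\phi/dq=b/(\rho-b)=O(1/R)$, so $\psi_0=\phi(0)+\pi/2+O(1/R)$. By Lemma 2, the
following pericenter has
\[
\Psi=\phi(0)+\pi+O(1/R),\qquad d=O\big(Re^{-R/(1+\nu)}\big).
\]
Let $t_0$ be the first later time at which $\rho=1$. Since $d(\log h)/d\rho=1/b$,
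we have $h=O(d)$ between the pericenter and $t_0$. On this interval $y=\rho\cos q$
increases from $0$ to at most $1$. As in (\ref{runin}),
$d\psi/dy=O(\sqrt{h/y})$, so $\psi$ changes by $O(\sqrt d)$.

At $t_0$, therefore, $q=O(d)$, $|\ww|=O(d)$, and $\ee=-\ee(0)+O(1/R)$. Lemma 7
applies with $c=|\ee(0)\cdot\xx_e(0)|/4$. In the original units, the resulting
curvature and total turning are $O(\mu^2e^{-\mu|\rr(0)|/(1+\nu)})$. Since
$1+\nu<2$, this proves (c). $\Box$

\head{Remark}: These results are consistent with \cite{rjk}. At high gain, $\Gamma$
does come close to $-1$ on the first approach, and it changes sign at the pass.
Note also that escape refers to point particles. The trajectories in Proposition 2
may include very close passes, and we claim nothing about avoiding a prescribed
capture radius. $\Box$

\section{Connection to missile guidance}

It is observed in \cite{rjk} that MCPG is pure proportional navigation guidance
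(PPNG) with the navigation constant $N$ replaced by $\mu|\rr|$, at unit pursuer
speed. For planar PPNG with $N$ large enough, a faster pursuer hits a
straight-line target from almost every initial state \cite{guelman}. By
Proposition 1, under MCPG it does so only when $\Gamma(0)=-1$.

Equation (\ref{Ldot}) accounts for the difference. Against a straight-line evader,
the logarithmic derivative of $|\LL|$ is $N(\ee\cdot\xx)/|\rr|$ for PPNG and
$\mu(\ee\cdot\xx)$ for MCPG. Only the first can drive $\LL$ to zero in finite
time.

For a small capture radius $\delta$, the estimate (\ref{closest}) determines the
gain required. Fix an initial state, assume (A1)--(A3), and let $\mu\ge\mu_1$. Put
\[
\mu_\delta=\frac{1-k}{|\rr(0)|}\log\frac1\delta .
\]
The pursuer eventually comes within $\delta$ of the evader if
$\mu\ge\mu_\delta+C_2$, and never does if $\mu\le\mu_\delta-C_2$. Here $C_2$ does
not depend on $\delta$.

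\section{Directions for further work}

We have not decided whether (\ref{red}) is integrable for $k>0$. We expect chaotic
layers between the invariant curves. It would also be useful to estimate the time
needed in Proposition 2(a) as $\kappa\to0$, since the recurrence argument gives no
bound.

For an evader on a circle or a helix, the plane of relative motion need not be
fixed and $\LL$ can pass through zero, so the reduction used here is not
available. Whether almost every trajectory is then recurrent remains open. The
same question arises for the variable speeds allowed in \cite{rjk}, and for the
delayed feedback of \cite{delay}.

\end{document}
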